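\documentclass[12pt]{article}
\usepackage{amssymb,amsmath}
\usepackage[margin=1in]{geometry}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}

\def\T{\mathbf{T}}
\def\D{\mathbf{D}}
\def\Y{\mathbf{Y}}
\def\y{\mathbf{y}}
\def\bSigma{\boldsymbol{\Sigma}}
\def\bOmega{\boldsymbol{\Omega}}
\def\bPhi{\boldsymbol{\Phi}}
\def\bphi{\boldsymbol{\phi}}
\def\bl{\boldsymbol{\ell}}
\def\beps{\boldsymbol{\epsilon}}
\def\cB{\mathcal{B}}
\def\cE{\mathcal{E}}
\def\cI{\mathcal{I}}
\def\Adv{\mathrm{Adv}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\step}[2]{\medskip{\bf Step #1.} \emph{#2}\ }
\newcommand{\proofof}[1]{\bigskip\noindent{\bf Proof of #1.}}

\begin{document}

\title{\bf Statistical and Computational Limits of Estimating Large Precision Matrices with Unknown Bands}
\author{Claude}
\date{Autonomous unpublished manuscript}
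\maketitle

\begin{quotation}
We study operator norm estimation of a $p\times p$ precision matrix from $n$ observations when its modified Cholesky factor has $k$ non-zero off-diagonal bands at unknown lags. No lower bound on the signal is assumed. The minimax rate is $\{k\log(ep/k)/n\}^{1/2}$, against the rate $k^{5/2}(\log p/n)^{1/2}$ known for block penalization. Our main results concern how much of this gain can be computed. For flat bands, whose largest entry is comparable to their root mean square, we obtain in polynomial time the rate
$$n^{-1/2}\max\{k^{1/2},\ \min(kp^{-1/4},\,p^{1/2})\}$$
up to logarithms. It is minimax for $k\le p^{1/2}$. For larger $k$ we prove a matching lower bound against low-degree polynomial tests, valid at every sample size. A gap between statistics and computation thus opens at $k=p^{1/2}$ and is widest at $k=p^{3/4}$. Without flatness, bands can be hidden along a random multidimensional arithmetic progression. Tests whose degree is a small multiple of $\log p$ then gain no power of $p$ over the rate $n^{-1/2}\min(k,p^{1/2})$, which is attained by ignoring the bands.
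\end{quotation}

{\em Short Title}: Precision Matrices with Unknown Bands.

\section{Introduction}\label{sec:intro}

Forecasting, discriminant analysis and portfolio choice all require the precision matrix $\bOmega=\bSigma^{-1}$ of a random vector $\y=(y_1,\dots,y_p)^T$, and their errors are controlled by the operator norm error of its estimate. When the variables are ordered, it is convenient to work with the modified Cholesky decomposition (Pourahmadi, 1999),
\begin{equation}\label{eq:mcd}
y_i=\sum_{l<i}\phi_{i,l}\,y_l+\epsilon_i,\qquad \bOmega=\T^T\D^{-1}\T,\qquad \T=I-\bPhi .
\end{equation}
Here $\bPhi=(\phi_{i,l})$ is strictly lower triangular, and $\D$ is diagonal with entries $\sigma_i^2=\mathrm{var}(\epsilon_i)$.

Two kinds of structure have received most of the attention. In the first, the large coefficients lie near the diagonal. Bickel and Levina (2008) banded $\T$, while Levina, Rothman and Zhu (2008), Verzelen (2010) and Yu and Bien (2017) let each row have its own bandwidth. Liu and Ren (2020) found the minimax operator norm rates for bandable Cholesky factors, and Hu and Negahban (2017) did so for bandable precision matrices. In these two papers a bandwidth $k$ costs a stochastic error $\{(k+\log p)/n\}^{1/2}$. In the second kind of structure, each row and column has $k$ non-zero entries in arbitrary places. For covariance and precision matrices of this kind the minimax rate is $k(\log p/n)^{1/2}$ (Cai and Zhou, 2012; Cai, Liu and Zhou, 2016); see Lee, Lee and Lin (2019) for sparse Cholesky factors. All the minimax rates just mentioned are attained in polynomial time.

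Lam (2008) introduced a model between the two: $\T$ has $k$ non-zero off-diagonal bands, which need not be adjacent. An hourly record with daily and weekly effects,
$$y_i=a_iy_{i-1}+b_iy_{i-24}+c_iy_{i-168}+\epsilon_i,$$
has $k=3$ and bandwidth $168$. By penalizing the $L_2$ norm of each band, Lam obtained the operator norm rate $k^{5/2}(\log p/n)^{1/2}$, given a good initial estimator and coefficients large enough to be selected. The purpose of treating a band as a block is to share information between rows. This raises a basic question that the rate leaves open. Are $k$ bands at unknown lags as easy to estimate as $k$ known bands, or as hard as $k$ unrelated entries per row?

We find that the answer depends on computation. With unlimited computing time, unknown lags cost only a logarithm (Theorem~\ref{thm:minimax}). A forward selection of bands achieves the same in polynomial time if the bands are flat and $k\le p^{1/2}$ (Theorem~\ref{thm:poly}). If either condition is dropped, a polynomial factor is lost, and Theorems~\ref{thm:flat} and~\ref{thm:gap} show that low-degree tests lose the same factor. Table~\ref{tab} collects the rates.

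\begin{table}[ht]
\centering
\caption{Operator norm error multiplied by $n^{1/2}$. The error itself is capped at a constant. Logarithmic factors are omitted, as is a factor $p^{\varepsilon}$ in the lower bound of the last line.}\label{tab}
\medskip
\begin{tabular}{llccl}
\hline
Bands & Range of $k$ & Minimax & Polynomial time & Matching bound\\
\hline
flat & $k\le p^{1/2}$ & $k^{1/2}$ & $k^{1/2}$ & all estimators\\
flat & $p^{1/2}\le k\le p^{3/4}$ & $k^{1/2}$ & $kp^{-1/4}$ & degree $(\log p)^{O(1)}$\\
flat & $k\ge p^{3/4}$ & $k^{1/2}$ & $p^{1/2}$ & degree $(\log p)^{O(1)}$\\
arbitrary & all $k$ & $k^{1/2}$ & $\min(k,p^{1/2})$ & degree $c_\varepsilon\log p$\\
\hline
\end{tabular}
\end{table}

Gaps between statistics and computation are known in sparse principal component analysis (Berthet and Rigollet, 2013) and submatrix detection (Ma and Wu, 2015). There the signal is hidden on a small arbitrary set of coordinates. An arbitrary $m\times m$ submatrix may meet $m^2$ bands, so those constructions do not give our bounds. In our hard instance for flat bands the leading singular vectors are dense, and what conceals them is the unknown set of lags.

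Section~\ref{sec:framework} defines the parameter classes and gives the estimators and their rates. Section~\ref{sec:lower} gives the computational lower bounds. The Appendix contains the proofs of Theorems~\ref{thm:poly}(i), \ref{thm:flat} and~\ref{thm:gap}, and the Supplement those of Theorems~\ref{thm:minimax} and~\ref{thm:poly}(ii).

\section{Block Selection Framework}\label{sec:framework}

\subsection{Parameter classes}

The data form an $n\times p$ matrix $\Y$ whose rows are independent copies of $\y$. Its columns are $Y_1,\dots,Y_p$, and $\Y_I$ consists of the columns in $I$. We write $\bphi_i\in\mathbb R^p$ for the $i$th row of $\bPhi$, $\bl_j=(\phi_{i,i-j})_{i>j}$ for its $j$th band, and $S=\{j:\bl_j\ne0\}$ for the set of active lags. The norm $\|\cdot\|$ is Euclidean for vectors and the operator norm for matrices. The largest absolute entry is $\|\cdot\|_\infty$, and $\|\cdot\|_F$ is the Frobenius norm, with inner product $\ip\cdot\cdot$.

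Fix $\kappa\ge4$ and let $1\le k<p$.

\begin{definition}
The class $\cB(k,\mu)$ consists of the precision matrices with eigenvalues in $[\kappa^{-1},\kappa]$ such that $|S|\le k$ and
\begin{equation}\label{eq:flat}
\|\bl_j\|_\infty^2\le\mu\,\|\bl_j\|^2/p\qquad\text{for all } j.
\end{equation}
\end{definition}

For $\mu=p$ condition (\ref{eq:flat}) is void, and we write $\cB(k)=\cB(k,p)$. For bounded $\mu$ we call the bands \emph{flat}. A constant band at a lag $j\le p/2$ satisfies (\ref{eq:flat}) with $\mu=2$. Flatness is a weak form of the premise of block penalization, that coefficients on one band resemble each other. It involves no smoothness and no restriction on signs.

Throughout, $p$ exceeds an absolute constant, $L=\log(np)$, and $h(s)=s\log(ep/s)$ for $s\le p$, with $h(s)=p$ for $s>p$. Positive constants $c,C,C_1$ depend only on $\kappa$ and on the sub-Gaussian constant in condition (A) of the Appendix.

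For a set of lags $U$, let $U_i=\{i-j:j\in U,\ j<i\}$. Let $\hat\bPhi^U$ be the matrix whose $i$th row holds the least squares coefficients of $Y_i$ on $\Y_{U_i}$, of minimum norm if they are not unique. Any estimate $\hat\bPhi$ is turned into a \emph{plug-in estimate} of $\bOmega$ as follows. Move each $\hat\sigma_i^2=n^{-1}\|Y_i-\Y\hat\bphi_i\|^2$ to the nearest point of $[\kappa^{-1},\kappa]$, form $(I-\hat\bPhi)^T\hat\D^{-1}(I-\hat\bPhi)$, and move its eigenvalues into the same interval.

\subsection{The minimax rate}

As a benchmark we use an exhaustive search, based on the comparison principle of Goldenshluger and Lepski (2011):
\begin{equation}\label{eq:search}
\hat S\in\mathop{\rm argmin}_{|U|\le k}\ \max_{|V|\le k}\|\hat\bPhi^{U\cup V}-\hat\bPhi^{U}\|.
\end{equation}

\begin{theorem}\label{thm:minimax}
\begin{itemize}
\item[(i)] Assume condition (A) and $\bOmega\in\cB(k)$. With probability at least $1-p^{-2}$, the plug-in estimate from $\hat\bPhi^{\hat S}$ satisfies
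$$\|\hat\bOmega-\bOmega\|\le C\min\{1,\ (h(k)/n)^{1/2}\}.$$
\item[(ii)] For Gaussian data and any estimator, there is an $\bOmega\in\cB(k)$ at which the error exceeds $c\min\{1,(h(k)/n)^{1/2}\}$ with probability at least $1/2$. There is also an $\bOmega\in\cB(k,4)$ at which it exceeds $c\{k/\max(n,h(k))\}^{1/2}$ with probability at least $1/2$.
\end{itemize}
\end{theorem}

Uniformly consistent estimation over $\cB(k)$ therefore requires, and for growing $p$ is possible with, $n\gg k\log(ep/k)$ observations. Flatness changes the minimax rate by at most a logarithm.

\subsection{Forward block selection}

The search (\ref{eq:search}) takes time exponential in $k$. To motivate a faster method, take $\bSigma$ close to $I$. The squared $L_2$ norm of an estimated band then contains a noise term with mean of order $p/n$, but with standard deviation only of order $p^{1/2}/n$. To see bands at the smaller scale we must remove the mean, which depends on unknown parameters. We do this by multiplying two independent estimates of the band. Unbiased estimates of squared band norms were used by Qiu and Chen (2012) to test whether a covariance matrix is banded.

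Split the data into halves $\Y^1,\Y^2$ with $m=\lfloor n/2\rfloor$ rows each. Let $P^a_{i,U}$ be the projection onto the orthogonal complement of the columns of $\Y^a_{U_i}$. The score of a lag $j\notin U$ is
\begin{equation}\label{eq:score}
Z_j(U)=m^{-2}\sum_{i>j}\ip{Y^1_{i-j}}{P^1_{i,U}Y^1_i}\,\ip{Y^2_{i-j}}{P^2_{i,U}Y^2_i}.
\end{equation}
Start from $U=\emptyset$ and repeat the following $R=\lceil C_1L\rceil$ times: add to $U$ the $k$ lags with the largest positive scores, or all lags with positive scores if there are fewer than $k$. Call the result $\hat U$. This is a block version of orthogonal matching pursuit with several selections per round (Wang, Kwon and Shim, 2012). It runs in polynomial time, needs no initial estimator, and does not use $\mu$.

\begin{theorem}\label{thm:poly}
Assume condition (A) and $\bOmega\in\cB(k,\mu)$, and let $C_1$ be large enough. Each of the following holds with probability at least $1-p^{-2}$.
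\begin{itemize}
\item[(i)] The plug-in estimate from $\hat\bPhi^{\hat U}$ satisfies
$$\|\hat\bOmega-\bOmega\|\le CL\,n^{-1/2}\big(k^{1/2}+\mu^{1/2}kp^{-1/4}\big).$$
\item[(ii)] Another polynomial-time estimate has error at most $Cn^{-1/2}\min\{k(\log p)^{1/2},p^{1/2}\}$.
\end{itemize}
\end{theorem}

Part (ii) is obtained from standard estimators that make no use of the bands. Taking the better of the two parts, the error attainable in polynomial time is at most $CL\,r(k,\mu)\,n^{-1/2}$, where
\begin{equation}\label{eq:rate}
r(k,\mu)=\min\{k,\ p^{1/2},\ k^{1/2}+\mu^{1/2}kp^{-1/4}\}.
\end{equation}
For flat bands and $k\le p^{1/2}$, forward block selection is minimax up to logarithms, and is consistent as soon as $n\gg kL^2$. The bound of Lam (2008) needs $n\gg k^5\log p$, and the rate for entrywise sparsity needs $n\gg k^2\log p$. We assume no irrepresentability, no minimum signal and no bound on the matrix $L_1$ norm. On the other hand, our innovations are sub-Gaussian, whereas Lam allows Weibull tails.

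\section{Computational Lower Bounds}\label{sec:lower}

\subsection{Low-degree tests}

In this section the data are Gaussian and $p\to\infty$, while $n$, $k$, $\mu$ and the degree $D\ge1$ may depend on $p$ in any way. Given priors $\Pi_0$ and $\Pi_1$ on $\bOmega$, write $E_0$ and $E_1$ for expectation under the resulting laws of $\Y$. Put
$$\Adv_D=\sup_f\ |E_1f-E_0f|\big/\{\mathrm{var}_0(f)\}^{1/2},$$
where $f$ ranges over non-constant polynomials of degree at most $D$ in the entries of $\Y$.

\begin{definition}\label{def:hard}
A class $\mathcal C$ is degree-$D$ hard at level $\theta$ if there are priors such that $\Adv_D\to0$ and
$$\Pi_0(\bOmega\in\mathcal C,\ \|\bOmega-I\|\le\theta)\to1,\qquad \Pi_1(\bOmega\in\mathcal C,\ \|\bOmega-I\|\ge4\theta)\to1 .$$
\end{definition}

An estimator with error at most $\theta$ on $\mathcal C$ would tell these priors apart through $\|\hat\bOmega-I\|$, although no polynomial of degree $D$ separates them even weakly. Such bounds are a standard form of evidence for computational hardness (Hopkins, 2018; Kunisky, Wein and Bandeira, 2022). They are unconditional statements about polynomials. They are not lower bounds for all efficient algorithms, and there are problems where the two differ (Buhai, Hsieh, Jain and Kothari, 2025; Chen and Li, 2026).

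\subsection{Flat bands}

\begin{theorem}\label{thm:flat}
Let $k\ge p^{1/2}$ and $0<\eta=o(D^{-9/2})$. Then $\cB(k,4)$ is degree-$D$ hard at level
$$\eta\min\{1,\ n^{-1/2}\min(kp^{-1/4},p^{1/2})\}.$$
\end{theorem}

For $D$ equal to any power of $\log p$, this matches (\ref{eq:rate}) up to logarithms. For $D=p^{\varepsilon}$ it matches up to a factor $p^{5\varepsilon}$. At $k=p^{3/4}$, for example, about $p^{3/4}$ observations allow consistent estimation. The low-degree barrier lies at about $p$ observations, where the sample covariance matrix already works.

Both priors in the proof activate a random set of lags, and give all coefficients in a fixed set of rows the same magnitude. Under $\Pi_0$ the signs are independent. Under $\Pi_1$ each sign is the product of a row sign and a column sign, which multiplies the operator norm by about the square root of the number of bands. The comparison cannot be made with $\bOmega=I$, because the total squared signal may be easy to detect. We therefore use the method of Schramm and Wein (2022) and Rush, Skerman, Wein and Yang (2023) for comparing two planted models. The new ingredients are a count of multigraphs whose edges are labelled by lags (Lemma~\ref{lem:count}) and a treatment of the random design that remains sharp when $n\ll p$.

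\subsection{Bands that are not flat}

\begin{theorem}\label{thm:gap}
For each $\varepsilon\in(0,1/2]$ there is a $c_\varepsilon>0$ with the following property. If $\mu\ge p^\varepsilon$ and $D\le c_\varepsilon\log p$, then $\cB(k,\mu)$ is degree-$D$ hard at level
$$p^{-\varepsilon}\,n^{-1/2}\min(k,n^{1/2},p^{1/2})\,\min(1,\mu^{1/2}p^{-1/4}).$$
\end{theorem}

For the full class $\cB(k)$ the level is $p^{-\varepsilon}\min\{1,n^{-1/2}r(k,p)\}$, for all $n$ and $k$. The reduction from $k$ to $k^{1/2}$ in Theorem~\ref{thm:minimax} is then out of reach of these tests. When $k^2\le\min(n,p)$, Theorems~\ref{thm:minimax}(ii) and~\ref{thm:gap} together show that the dependence of (\ref{eq:rate}) on $\mu$ is sharp, up to $p^\varepsilon$, for all $\mu\ge4$.

The proof places the active rows and the lags on a multidimensional arithmetic progression with random steps. Such a set has few differences, so the coefficients fall in few columns and the operator norm is large. Yet two independent progressions overlap little more than two random sets do, as measured by moments of order up to $c_\varepsilon\log p$.

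Two questions remain open. First, for $1\ll\mu\ll p^{1/2}$ and $k^2>\min(n,p)$ our bounds need not match. Second, the degree in Theorem~\ref{thm:gap} is much smaller than in Theorem~\ref{thm:flat}, and the progressions can be listed in time $p^{O(\log p)}$. For higher degrees we have a weaker bound on $\cB(k)$. Let $k\to\infty$ with $k\le p^{3/4}$, and use the priors of Theorem~\ref{thm:flat} on the first $\lfloor k^{4/3}\rfloor$ coordinates, leaving the others independent. This shows that $\cB(k)$ is degree-$D$ hard at level $\eta\min(1,k^{2/3}n^{-1/2})$ whenever $\eta=o(D^{-9/2})$. We do not know whether the exponent $2/3$ can be attained in quasi-polynomial time.

\section*{Appendix: Proof of Theorems \ref{thm:poly}(i), \ref{thm:flat} and \ref{thm:gap}}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

The upper bounds rest on two regularity conditions. The second is part of the definition of $\cB(k,\mu)$.
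\begin{itemize}
\item[(A)] The innovations $\epsilon_1,\dots,\epsilon_p$ in (\ref{eq:mcd}) are independent with mean zero, and $E\exp(t\epsilon_i/\sigma_i)\le\exp(\nu^2t^2/2)$ for all real $t$ and a constant $\nu$.
\item[(B)] The eigenvalues of $\bSigma$ lie in $[\kappa^{-1},\kappa]$.
\end{itemize}
They imply $\sigma_i^2\in[\kappa^{-1},\kappa]$, $\|\T\|\le\kappa$, and $E\exp(v^T\y)\le\exp(\nu^2v^T\bSigma v/2)$ for all $v$. Let $\tau=1/(32\kappa^4)$. By the standard bound for sub-Gaussian sample covariances (Vershynin, 2018, Theorem 4.6.1) and a union bound over supports, if $n\ge Ch(s)$ then with probability at least $1-p^{-4}$,
\begin{equation}\label{eq:rip}
\big|n^{-1}\|\Y v\|^2-v^T\bSigma v\big|\le\tau\,v^T\bSigma v\quad\text{for all $v$ with at most $s$ non-zero entries.}
\end{equation}

We say that a matrix $M$ is \emph{carried by} $U$ if its $i$th row $M_i$ is supported on $U_i$ for all $i$. Each index belongs to at most $|U|$ of the sets $U_i$, so the Cauchy--Schwarz inequality gives
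\begin{equation}\label{eq:rows}
\|M\|\le|U|^{1/2}\max_i\|M_i\| .
\end{equation}
If $G$ is carried by $U$ and its entries there are independent standard normal, Theorem 3.1 of Bandeira and van Handel (2016) gives
\begin{equation}\label{eq:bvh}
E\|G\|\le C(|U|+\log p)^{1/2}.
\end{equation}
By Jensen's inequality the same holds for independent random signs. Let $\beps_i=Y_i-\Y\bphi_i$.

\begin{lemma}\label{lem:noise}
Fix $U$, a matrix $M$, and $b,t>0$. Let $H_i$ be a $|U_i|\times n$ matrix depending only on $Y_1,\dots,Y_{i-1}$, and let $N$ be carried by $U$ with rows $H_i\beps_i$. Outside an event of probability $4e^{-t}$, the inequality $\max_i\|H_i\|\le b$ implies
$$|\ip MN|\le Cb\|M\|_Ft^{1/2},\quad \|N\|_F\le Cb(p|U|+t)^{1/2},\quad \|N\|\le Cb(|U|+\log p+t)^{1/2}.$$
\end{lemma}

\noindent{\bf Proof of Lemma \ref{lem:noise}.}
Replace $H_i$ by zero whenever $\|H_i\|>b$. Since $\beps_i$ is independent of $Y_1,\dots,Y_{i-1}$, we may integrate out $\beps_p,\beps_{p-1},\dots$ in turn. For every fixed matrix $M'$ this gives
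$$E\exp\ip{M'}N\le\exp(\nu^2\kappa b^2\|M'\|_F^2/2).$$
The first bound follows by Chernoff's method. The second follows by applying it on a $1/2$-net of the unit sphere, in dimension at most $p|U|$.

For the third we use Talagrand's majorizing measure theorem in the following form (Liaw, Mehrabian, Plan and Vershynin, 2017, Theorem 4.1). If a process indexed by a bounded Euclidean set $\mathcal T$ has sub-Gaussian increments with constant $b$, then with probability at least $1-e^{-t}$ its oscillation is at most $Cb\{w(\mathcal T)+t^{1/2}\mathrm{diam}(\mathcal T)\}$, where $w$ is the Gaussian width. Let $\mathcal T$ consist of the matrices $xz^T$ with $\|x\|,\|z\|\le1$, restricted to the bands in $U$. It contains $0$, its diameter is at most $2$, and its width is bounded by (\ref{eq:bvh}). The supremum of $\ip{M'}N$ over $M'\in\mathcal T$ is $\|N\|$. $\square$

\begin{lemma}\label{lem:plug}
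A plug-in estimate always has error at most $\kappa$. If $n\ge Ch(s)$, then with probability at least $1-2p^{-4}$,
$$\|\hat\bOmega-\bOmega\|\le C\{\|\hat\bPhi-\bPhi\|+(\log p/n)^{1/2}\}$$
for all $\hat\bPhi$ such that each row of $\hat\bPhi-\bPhi$ has at most $s$ non-zero entries.
\end{lemma}

\noindent{\bf Proof of Lemma \ref{lem:plug}.}
The first claim is clear. Let $x$ be the quantity in braces; we may assume $x\le1$. Bernstein's inequality gives $\max_i|n^{-1/2}\|\beps_i\|-\sigma_i|\le C(\log p/n)^{1/2}$, and (\ref{eq:rip}) gives $n^{-1/2}\|\Y(\hat\bphi_i-\bphi_i)\|\le Cx$. Hence $\|\hat\D^{-1}-\D^{-1}\|\le Cx$, and $(I-\hat\bPhi)^T\hat\D^{-1}(I-\hat\bPhi)$ is within $Cx$ of $\bOmega$. By Weyl's inequality, moving its eigenvalues into $[\kappa^{-1},\kappa]$ at most doubles the error. $\square$

\proofof{Theorem \ref{thm:poly}(i)}
We show that each round removes a fixed fraction of the unexplained signal, until its squared norm is of order
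$$\omega_0=kLp^{1/2}/n .$$
Let $K=(R+2)k$. We may assume $n\ge CkL^2$, since otherwise the first claim of Lemma~\ref{lem:plug} suffices. We work on the event that (\ref{eq:rip}) holds with $s=K$ for the whole sample and for both halves. For a set $U$ of at most $Rk$ lags, put
$$W=S\setminus U,\quad \omega(U)=\sum_{j\in W}\|\bl_j\|^2,\quad w_i^a=P^a_{i,U}\Y^a\bphi_i,\quad \cE(U)=m^{-1}\sum_i\|w_i^1\|^2 .$$
For $J$ disjoint from $U$ with $|J|\le k$, let $H_i^a=m^{-1}(P^a_{i,U}\Y^a_{J_i})^T$. Then $\|H_i^a\|^2\le2\kappa/m$. Let $B_J^a$ and $N_J^a$ be carried by $J$, with rows $H_i^aw_i^a$ and $H_i^a\beps_i^a$ respectively. By (\ref{eq:score}),
$$Z_J(U):=\sum_{j\in J}Z_j(U)=\ip{B_J^1+N_J^1}{B_J^2+N_J^2}.$$

\step{1}{The signal part of the score.}
Fix $i$, let $x$ be the restriction of $\bphi_i$ to $W_i$, and let $G^a=m^{-1}(\Y^a_{W_i})^TP^a_{i,U}\Y^a_{W_i}$. This is a Schur complement of a sample covariance matrix. Let $G$ be its population version, whose eigenvalues lie in $[\kappa^{-1},\kappa]$. The quadratic form of a Schur complement is a minimum over the eliminated coordinates, so (\ref{eq:rip}) gives $(1-\tau)G\preceq G^a\preceq(1+\tau)G$. Therefore
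$$x^TG^1G^2x\ge\|G^1x\|^2-\|G^1\|\,\|G^2-G^1\|\,\|x\|^2\ge\Big(\frac1{4\kappa^2}-4\tau\kappa^2\Big)\|x\|^2=\frac{\|x\|^2}{8\kappa^2}.$$
Also $m^{-1}\|w_i^a\|^2=x^TG^ax$, and the $i$th row of $B^a_W$ is $G^ax$. Summing over $i$,
\begin{equation}\label{eq:signal}
\frac{\omega(U)}{2\kappa}\le\cE(U)\le2\kappa\,\omega(U),\qquad \|B^a_J\|_F^2\le4\kappa^2\omega(U),\qquad \ip{B_W^1}{B_W^2}\ge\frac{\omega(U)}{8\kappa^2}.
\end{equation}
Adding $J$ to $U$ removes from $w_i^1$ its projection on the row space of $H_i^1$. That projection has squared norm at least $m\|H_i^1w_i^1\|^2/(2\kappa)$. Thus
\begin{equation}\label{eq:drop}
\cE(U)-\cE(U\cup J)\ge\|B_J^1\|_F^2/(2\kappa).
\end{equation}

\step{2}{The noise part of the score.}
There are at most $p^{2K}$ pairs $(U,J)$. For each we apply Lemma~\ref{lem:noise} with $t=6K\log p$ three times: to $\|N_J^1\|_F$, to $\ip{B_J^1+N_J^1}{N_J^2}$ given the first half, and to $\ip{N_J^1}{B_J^2}$ given the second half. Since $t\le CkL\log p$, both $t$ and $\{(pk+t)t\}^{1/2}$ are at most $CkLp^{1/2}$. With probability at least $1-p^{-4}$, simultaneously for all pairs,
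\begin{equation}\label{eq:dev}
|Z_J(U)-\ip{B_J^1}{B_J^2}|\le C\{(\omega(U)\omega_0)^{1/2}+\omega_0\}.
\end{equation}

\step{3}{Geometric decrease.}
Suppose that $\omega(U)\ge C'\omega_0$, with $C'$ so large that the right side of (\ref{eq:dev}) is at most $\omega(U)/(32\kappa^2)$. The set $J$ chosen by the algorithm maximizes $Z_J(U)$, and $W$ is a competitor. By (\ref{eq:signal}) and (\ref{eq:dev}), $\ip{B_J^1}{B_J^2}\ge\omega(U)/(16\kappa^2)$. Hence $\|B_J^1\|_F\ge\omega(U)^{1/2}/(32\kappa^3)$, and (\ref{eq:drop}) yields $\cE(U\cup J)\le(1-c)\cE(U)$, where $c$ depends on $\kappa$ alone. Now $\cE(\emptyset)\le2\kappa^3p$, $\omega_0\ge1/n$, and $\omega(U)$ never increases. If $C_1$ is large enough, it follows that
$$\omega(\hat U)\le C'\omega_0 .$$

\step{4}{The operator norm.}
For $|U|\le Rk$ let $H_i=(\Y_{U_i}^T\Y_{U_i})^{-1}\Y_{U_i}^T$, so that $\|H_i\|^2\le2\kappa/n$. Write $\bPhi_W$ for the part of $\bPhi$ carried by $W=S\setminus U$, with rows $\bphi_{i,W}$. Then
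$$\hat\bPhi^U-\bPhi=N+B-\bPhi_W,$$
where $N$ and $B$ are carried by $U$ and have rows $H_i\beps_i$ and $H_i\Y\bphi_{i,W}$. Lemma~\ref{lem:noise} and a union bound give $\|N\|\le C(K\log p/n)^{1/2}\le CL(k/n)^{1/2}$ for all such $U$, with probability at least $1-p^{-4}$. The $i$th row of $B$ has norm at most $2\kappa\|\bphi_{i,W}\|$, and (\ref{eq:flat}) gives $\|\bphi_{i,W}\|^2\le\mu\,\omega(U)/p$. For $U=\hat U$, (\ref{eq:rows}) and Step 3 give
$$\|B-\bPhi_W\|\le C(K\mu\,\omega_0/p)^{1/2}\le CL\mu^{1/2}kp^{-1/4}n^{-1/2}.$$
Lemma~\ref{lem:plug} finishes the proof. $\square$

\bigskip
The lower bounds use the following models. Let $q=\lfloor p/3\rfloor$, $\cI=\{2q+1,\dots,3q\}$ and $\Lambda=\{q+1,\dots,2q\}$. If $i\in\cI$ and $s\in\Lambda$, then $1\le i-s\le2q$. For a matrix $A$ indexed by $\cI\times\{1,\dots,2q\}$, let $\bOmega_A$ be given by $\D=I$, with $\bPhi$ equal to $A$ on that block and zero elsewhere. The same block of $\bOmega_A$ is $-A$. If $\|A\|\le1/2$, then (B) holds and
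\begin{equation}\label{eq:block}
\|A\|\le\|\bOmega_A-I\|\le3\|A\|.
\end{equation}
The first $2q$ columns of the data form a standard Gaussian matrix $X$. The next $q$ columns are $V=XA^T+\mathsf E$, where $\mathsf E$ is an independent standard Gaussian matrix. Any further columns are independent noise, and we condition on them whenever we condition on $X$.

The next lemma is Proposition 2.1 of Rush \emph{et al.} (2023), applied given $X$ and written with generating functions. We include a proof.

\begin{lemma}\label{lem:adv}
Let $\Pi_0,\Pi_1$ be finitely supported priors on $A$, and put $M_a(W)=E_{\Pi_a}\exp(\sum_{i,l}A_{il}W_{il})$. Expand $F=M_1/M_0$ as a formal power series $1+\sum_{d\ge1}F_d$, with $F_d$ homogeneous of degree $d$. Let $Z$ be an $n\times q$ matrix of independent standard complex Gaussian variables, independent of $X$. Then
$$\Adv_D^2\le\sum_{d=1}^DE|F_d(Z^TX)|^2 .$$
\end{lemma}

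\noindent{\bf Proof of Lemma \ref{lem:adv}.}
Fix $X$, regard $f$ as a polynomial in $V$, and let $g(V)=Ef(V+\mathsf E)$. Let $\partial$ be the $n\times q$ matrix of partial derivatives in $V$. By Taylor's formula, $E_a(f\mid X)=[M_a(\partial^TX)g](0)$. Put $\Gamma(z)=\sum_{d=1}^DF_d(z^TX)=\sum_\gamma\Gamma_\gamma z^\gamma$. Since $M_1-M_0=M_0(F-1)$ and $g$ has degree at most $D$,
$$E_1(f\mid X)-E_0(f\mid X)=[M_0(\partial^TX)\Gamma(\partial)g](0)=E_{\Pi_0}[\Gamma(\partial)g](XA^T).$$
Gaussian integration by parts gives $\partial^\gamma g(V)=E\{f(V+\mathsf E)\mathrm{He}_\gamma(\mathsf E)\}$, where $\mathrm{He}_\gamma$ is the monic Hermite polynomial. So $E_1f-E_0f=E_0(f\psi)$ with $\psi=\sum_\gamma\Gamma_\gamma\mathrm{He}_\gamma(\mathsf E)$. We have $E\psi=0$ and
$$E(\psi^2\mid X)=\sum_\gamma\Gamma_\gamma^2\,\gamma!=\sum_{d=1}^DE\{|F_d(Z^TX)|^2\mid X\},$$
because the monomials $Z^\gamma$ are orthogonal with squared norms $\gamma!$. The Cauchy--Schwarz inequality completes the proof. $\square$

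\medskip
Consider a sequence of pairs $(i_r,l_r)$, $r=1,\dots,d$, with $i_r\in\cI$ and $i_r-l_r\in\Lambda$. It defines a bipartite multigraph on rows and columns, in which the edge $(i,l)$ has lag $i-l$. Call it \emph{admissible} if every vertex has even degree, and every lag that occurs belongs to at least one edge of odd multiplicity. Its \emph{pattern} records which rows, which columns and which lags coincide.

\begin{lemma}\label{lem:count}
At most $q^{(d+\chi)/2}$ sequences have a given admissible pattern with $\chi$ distinct lags.
\end{lemma}

\noindent{\bf Proof of Lemma \ref{lem:count}.}
Keep one copy of each edge of odd multiplicity. This gives a simple bipartite graph with even degrees, in which all $\chi$ lags occur. Let it have $d'$ edges. We place its connected components one after another. Suppose a component has $d_*$ edges and $\chi_*$ lags that did not occur in earlier components. It is determined by one of its rows and the values of these new lags, so it can be placed in at most $q^{\chi_*+1}$ ways. If $d_*\ge\chi_*+2$, this is at most $q^{(d_*+\chi_*)/2}$.

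Otherwise $d_*\in\{\chi_*,\chi_*+1\}$. Then at most two edges of the component have a lag that is old or is repeated in the component. As all degrees are even, the component contains a cycle, of length at least four. Some edge of this cycle therefore has a new lag that is used only once in the component. The alternating sum of the lags around a cycle is zero, so this lag is determined by the others. The number of placements is then at most $q^{\chi_*}\le q^{(d_*+\chi_*)/2}$.

The simple graph thus has at most $q^{(d'+\chi)/2}$ placements. There remain at most $(d-d')/2$ distinct edges of even multiplicity. Each has a known lag, and so at most $q$ placements. $\square$

\proofof{Theorem \ref{thm:flat}}
Since $\eta$ may be multiplied by a constant, it is enough to prove hardness at a constant multiple of the stated level.

\step{1}{The priors.}
Put
$$k_1=\min(k,q^{3/4}),\qquad\rho=k_1/q,\qquad\bar n=\max(n,\rho^2q^{3/2}),\qquad\delta=\eta\,q^{-1/4}\bar n^{-1/2}.$$
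Then $q^{-1/2}\le\rho\le q^{-1/4}$, and $k_1\delta=\eta\min(1,k_1q^{-1/4}n^{-1/2})$ has the order of the stated level. Under both priors, each $s\in\Lambda$ belongs to $S$ independently with probability $\pi=\rho/2$. For $i\in\cI$ and $s\in S$ set
$$A_{i,i-s}=\delta\,\xi_{i,s}\ \text{ under }\Pi_0,\qquad A_{i,i-s}=\delta\,u_iv_{i-s}\ \text{ under }\Pi_1,$$
where all the $\xi_{i,s}$, $u_i$ and $v_l$ are independent uniform signs. The other entries are zero.

With probability tending to one, $k_1/4\le|S|\le k_1$. Then $\|A\|\le k_1\delta\le\eta\le1/2$, and $\bOmega_A\in\cB(k,4)$ because $q\ge p/4$. Under $\Pi_1$ we have $u^TAv=\delta q|S|$ and $\|u\|\|v\|=\sqrt2\,q$, so $\|A\|\ge k_1\delta/6$. Under $\Pi_0$, (\ref{eq:bvh}) and Markov's inequality give $\|A\|=o_P(k_1\delta)$. By (\ref{eq:block}), the priors meet the last two requirements of Definition~\ref{def:hard} with $\theta=k_1\delta/24$. It remains to bound $\Adv_D$.

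\step{2}{The coefficients of $F$.}
Put $x_{i,s}=\delta u_iv_{i-s}W_{i,i-s}$, $\mathsf e_s=\exp(\sum_ix_{i,s})$ and $\mathsf c_s=\prod_i\cosh x_{i,s}$. The last of these does not depend on $u$ or $v$. We have $M_0=\prod_s(1-\pi+\pi\mathsf c_s)$ and $M_1=E_{u,v}\prod_s(1-\pi+\pi\mathsf e_s)$. Hence
$$F=E_{u,v}\prod_{s\in\Lambda}\Big\{1+\pi(\mathsf e_s-\mathsf c_s)\sum_{t\ge0}(-\pi)^t(\mathsf c_s-1)^t\Big\}.$$
Every monomial of $\mathsf e_s-\mathsf c_s$ has an odd exponent, while all exponents in $\mathsf c_s$ are even. So every non-constant monomial of the $s$th factor has an odd exponent. Averaging over $u$ and $v$ removes the monomials in which some row or column has odd degree. Thus $F_d=\sum_\alpha f_\alpha W^\alpha$, where $\alpha$ ranges over admissible multigraphs with $d$ edges.

In the variables $x_{i,s}$, the non-constant part of the $s$th factor is dominated, coefficient by coefficient, by $\rho\sum_{t\ge1}(\mathsf e_s-1)^t$. A monomial of degree $j$ has a coefficient in $(\mathsf e_s-1)^t$ that is at most the number of surjections from $j$ points onto $t$ points. These numbers sum over $t$ to at most $j^j$. If $\alpha$ has $\chi(\alpha)$ distinct lags, it follows that
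\begin{equation}\label{eq:coef}
|f_\alpha|\le(d\delta)^d\rho^{\chi(\alpha)}.
\end{equation}

\step{3}{Averaging over $Z$ and $X$.}
Let $W=Z^TX$. Given $X$, its entries are jointly circular complex Gaussian, and $E(W_{il}\overline{W_{i'l'}}\mid X)=1_{\{i=i'\}}\ip{X_l}{X_{l'}}$. By Wick's formula,
\begin{equation}\label{eq:wick}
E|F_d(W)|^2\le d!\sum|f_\alpha f_\beta|\,\Big|E\prod_{r=1}^d\ip{X_{l_r}}{X_{l_r'}}\Big| .
\end{equation}
The sum is over sequences $(i_r,l_r,l_r')_{r\le d}$ for which both $\alpha=(i_r,l_r)_r$ and $\beta=(i_r,l_r')_r$ are admissible.

Let $d_1$ be the number of $r$ with $l_r\ne l_r'$. Apply the real Wick formula to the last expectation in (\ref{eq:wick}). There are at most $(2d)^d$ pairings of the $2d$ vectors, and only those that pair equal columns contribute. Such a pairing arranges the $d$ inner products in cycles and contributes a factor $n$ for each cycle. An inner product can form a cycle by itself only if $l_r=l_r'$. There are therefore at most $d-d_1/2$ cycles, and
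\begin{equation}\label{eq:cycles}
\Big|E\prod_r\ip{X_{l_r}}{X_{l_r'}}\Big|\le(2d)^d\,\bar n^{\,d-d_1/2}.
\end{equation}

\step{4}{Counting.}
Group the sequences in (\ref{eq:wick}) by the coincidences among the $d$ rows, among all $2d$ columns, among the lags of $\alpha$, and among the lags of $\beta$. There are at most $d^d(2d)^{2d}d^{2d}=4^dd^{5d}$ groups. Within a group, $d_1$, $\chi=\chi(\alpha)$ and $\chi'=\chi(\beta)$ are fixed. By symmetry we may assume $\chi\le\chi'$.

By Lemma~\ref{lem:count}, there are at most $q^{(d+\chi)/2}$ choices of $(i_r,l_r)_r$. Given these, we bound the number of choices of $(l_r')_r$ in two ways. It is at most $q^{\chi'}$, since the lags of $\beta$ determine its columns. It is also at most $q^{d_1/2}$. Indeed, only the columns of $\beta$ that do not occur in $\alpha$ remain to be chosen. Each has at most $q$ possible values, and by evenness each occurs at two or more positions $r$ with $l_r\ne l_r'$.

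Let $b=\min(\chi',d_1/2)$. By (\ref{eq:coef}), (\ref{eq:cycles}) and $\delta^2\bar n=\eta^2q^{-1/2}$, the group contributes to (\ref{eq:wick}) at most
$$d!\,d^{2d}(2d)^d\,\eta^{2d}\cdot\rho^{\chi+\chi'}q^{\chi/2}\cdot q^b\,\bar n^{-d_1/2}.$$
Since $\bar n\ge\rho^2q^{3/2}\ge1$ and $\rho^2q^{1/2}\le1$,
$$q^b\,\bar n^{-d_1/2}\le(\rho^2q^{1/2})^{-b}\le(\rho^2q^{1/2})^{-\chi'}.$$
The product of the factors after $\eta^{2d}$ is thus at most $(\rho q^{1/2})^{\chi-\chi'}\le1$. Summing over the groups gives $E|F_d(W)|^2\le(8d^9\eta^2)^d$. By Lemma~\ref{lem:adv},
$$\Adv_D^2\le\sum_{d=1}^D(8D^9\eta^2)^d\to0.\qquad\square$$

\proofof{Theorem \ref{thm:gap}}
The classes increase with $\mu$, so we may assume $\mu\le p^{1/2}$. Let $\Pi_0$ be the point mass at $A=0$.

\step{1}{The prior $\Pi_1$.}
Let $k_2=\lfloor\min(k,n^{1/2},p^{1/2})\rfloor$ and $m_0=p/\mu\in[p^{1/2},p^{1-\varepsilon}]$. Put
$$b=\lceil2^{4/\varepsilon}\rceil,\qquad r=\lceil\log_bm_0\rceil,\qquad m=b^r,\qquad N=\lfloor p/(3rb)\rfloor,\qquad c_\varepsilon=\varepsilon/(4\log b).$$
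Then $m_0\le m\le bm_0$, $2^r\le2p^{\varepsilon/4}$ and $b^D\le p^{\varepsilon/4}$. Let $Q_1=\{0,\dots,b-1\}^r$, and fix a subset $Q_2\subset Q_1$ with $k_2$ elements. Draw $a_0,\dots,a_r$ independently and uniformly from $\{1,\dots,N\}$, and let
$$g(z)=a_0+a_1z_1+\dots+a_rz_r\in\{1,\dots,q\},\qquad z\in Q_1 .$$
The active rows are $2q+g(Q_1)\subset\cI$, and the lags are $S=q+g(Q_2)\subset\Lambda$. For an active row $i$ and $s\in S$ set $A_{i,i-s}=\delta u_iv_{i-s}$, with independent uniform signs and
$$\delta^2=p^{1/2-\varepsilon}/(nm_0).$$
The other entries are zero. Then $\|A\|\le k_2\delta\le p^{-\varepsilon/2}$.

The set $Q_1-Q_1$ has at most $2^rm$ elements. So $g$ is injective on $Q_1$ with probability at least $1-2^rm/N\to1$. In that case each active band has $m\ge p/\mu$ entries of modulus $\delta$, and $\bOmega_A\in\cB(k,\mu)$. Moreover, $A$ has $m$ non-zero rows and at most $2^rm$ non-zero columns. Restricting $u$ and $v$ to these,
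$$\|A\|\ge\frac{\delta mk_2}{(m\cdot2^rm)^{1/2}}\ge2^{-1/2}p^{-5\varepsilon/8}\,k_2\,\mu^{1/2}p^{-1/4}n^{-1/2}.$$
For large $p$ this exceeds four times the stated level.

\step{2}{Overlap of two progressions.}
Let $g'$ be an independent copy of $g$, and let $O_j=|g(Q_j)\cap g'(Q_j)|$. Then $O_j^d$ is at most the number of $d$-tuples of pairs $(z,z')\in Q_j^2$ that all satisfy $g(z)=g'(z')$. Each pair imposes a linear equation on the $2r+2$ random integers, with coefficient vector $(1,z,-1,-z')$. If the $d$ coefficient vectors have rank $t$, the equations hold with probability at most $N^{-t}$.

A $t$-dimensional subspace is parametrized by $t$ of the coordinates, so it contains at most $b^t$ coefficient vectors. Choosing a basis first, we see that at most $\binom dt|Q_j|^{2t}b^{td}$ tuples have rank $t$. Summing over $t$ gives
$$(EO_j^d)^{1/d}\le1+|Q_j|^2b^d/N .$$
For $d\le D$ and large $p$, using $m_0^2\ge p\ge k_2^2$, we obtain
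\begin{equation}\label{eq:overlap}
(EO_1^d)^{1/d}\le p^{\varepsilon/2}m_0^2/p,\qquad\{E(O_2+2)^d\}^{1/d}\le p^{\varepsilon/2}.
\end{equation}

\step{3}{Bounding $\Adv_D$.}
Here $M_0=1$ and $F=M_1$. Let $A'$ be an independent copy of $A$, built from $g',u',v'$, and let $\Xi=\ip{XA^T}{XA'^T}$. The complex Wick formula gives $E|F_d(Z^TX)|^2=E\Xi^d/d!$.

Given $A$ and $A'$, the variable $\Xi$ has mean $n\ip A{A'}$ and variance at most $2n\|A^TA'\|_F^2$. Now average over the signs, with $g$ and $g'$ fixed. The sum $\ip A{A'}$ has $O_1O_2$ orthogonal terms of modulus $\delta^2$. The matrix $A^TA'$ is a sum over the $O_1$ common rows. Its terms are orthogonal because of the factors $u_iu_i'$, and each has Frobenius norm at most $k_2\delta^2$. Since $k_2^2\le n$,
$$E(\Xi^2\mid g,g')\le n^2\delta^4O_1(O_2+2).$$
Given $g$ and $g'$, $\Xi$ is a polynomial of degree at most six in independent signs and Gaussian variables. By hypercontractivity (O'Donnell, 2014, Chapters 9 and 11), its $L_d$ norm is at most $d^3$ times its $L_2$ norm. The Cauchy--Schwarz inequality and (\ref{eq:overlap}) now give
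$$E|\Xi|^d\le\big(d^3\,n\delta^2\,p^{\varepsilon/2}m_0p^{-1/2}\big)^d=(d^3p^{-\varepsilon/2})^d .$$
By Lemma~\ref{lem:adv}, $\Adv_D^2\le\sum_{d=1}^D(D^3p^{-\varepsilon/2})^d\to0$. $\square$

\section*{References}
\begin{description}\setlength{\itemsep}{0pt}

\item Bandeira, A.S. and van Handel, R. (2016). Sharp nonasymptotic bounds on the norm of random matrices with independent entries. {\em Ann. Probab.}, {\bf 44}, 2479--2506.

\item Berthet, Q. and Rigollet, P. (2013). Complexity theoretic lower bounds for sparse principal component detection. In {\em Proceedings of COLT}.

\item Bickel, P.J. and Levina, E. (2008). Regularized estimation of large covariance matrices. {\em Ann. Statist.}, {\bf 36}, 199--227.

\item Buhai, R.-D., Hsieh, J.-T., Jain, A. and Kothari, P.K. (2025). The quasi-polynomial low-degree conjecture is false. In {\em Proceedings of FOCS}.

\item Cai, T.T., Liu, W. and Zhou, H.H. (2016). Estimating sparse precision matrix: optimal rates of convergence and adaptive estimation. {\em Ann. Statist.}, {\bf 44}, 455--488.

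\item Cai, T.T. and Zhou, H.H. (2012). Optimal rates of convergence for sparse covariance matrix estimation. {\em Ann. Statist.}, {\bf 40}, 2389--2420.

\item Cand\`es, E. and Tao, T. (2007). The Dantzig selector: statistical estimation when $p$ is much larger than $n$. {\em Ann. Statist.}, {\bf 35}, 2313--2351.

\item Chen, X. and Li, S. (2026). Low-degree hardness rules out eigenvalue tests but not eigenvector tests. arXiv:2611.34728.

\item Goldenshluger, A. and Lepski, O. (2011). Bandwidth selection in kernel density estimation: oracle inequalities and adaptive minimax optimality. {\em Ann. Statist.}, {\bf 39}, 1608--1632.

\item Hopkins, S.B. (2018). {\em Statistical Inference and the Sum of Squares Method}. PhD thesis, Cornell University.

\item Hu, A. and Negahban, S. (2017). Minimax estimation of bandable precision matrices. arXiv:1710.07006.

\item Javanmard, A. and Montanari, A. (2014). Confidence intervals and hypothesis testing for high-dimensional regression. {\em J. Mach. Learn. Res.}, {\bf 15}, 2869--2909.

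\item Kunisky, D., Wein, A.S. and Bandeira, A.S. (2022). Notes on computational hardness of hypothesis testing: predictions using the low-degree likelihood ratio. In {\em Mathematical Analysis, its Applications and Computation}, 1--50. Springer.

\item Lam, C. (2008). Estimation of large precision matrices through block penalization. arXiv:0805.3798.

\item Lee, K., Lee, J. and Lin, L. (2019). Minimax posterior convergence rates and model selection consistency in high-dimensional DAG models based on sparse Cholesky factors. {\em Ann. Statist.}, {\bf 47}, 3413--3437.

\item Levina, E., Rothman, A.J. and Zhu, J. (2008). Sparse estimation of large covariance matrices via a nested Lasso penalty. {\em Ann. Appl. Statist.}, {\bf 2}, 245--263.

\item Liaw, C., Mehrabian, A., Plan, Y. and Vershynin, R. (2017). A simple tool for bounding the deviation of random matrices on geometric sets. In {\em Geometric Aspects of Functional Analysis}, Lecture Notes in Math. {\bf 2169}, 277--299. Springer.

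\item Liu, Y. and Ren, Z. (2020). Minimax estimation of large precision matrices with bandable Cholesky factor. {\em Ann. Statist.}, {\bf 48}, 2428--2454.

\item Ma, Z. and Wu, Y. (2015). Computational barriers in minimax submatrix detection. {\em Ann. Statist.}, {\bf 43}, 1089--1116.

\item Massart, P. (2007). {\em Concentration Inequalities and Model Selection}. Springer.

\item O'Donnell, R. (2014). {\em Analysis of Boolean Functions}. Cambridge University Press.

\item Pourahmadi, M. (1999). Joint mean-covariance models with applications to longitudinal data: unconstrained parameterisation. {\em Biometrika}, {\bf 86}, 677--690.

\item Qiu, Y. and Chen, S.X. (2012). Test for bandedness of high-dimensional covariance matrices and bandwidth estimation. {\em Ann. Statist.}, {\bf 40}, 1285--1314.

\item Rush, C., Skerman, F., Wein, A.S. and Yang, D. (2023). Is it easier to count communities than find them? In {\em Proceedings of ITCS}. arXiv:2212.10872.

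\item Schramm, T. and Wein, A.S. (2022). Computational barriers to estimation from low-degree polynomials. {\em Ann. Statist.}, {\bf 50}, 1833--1858.

\item Vershynin, R. (2018). {\em High-Dimensional Probability}. Cambridge University Press.

\item Verzelen, N. (2010). Adaptive estimation of covariance matrices via Cholesky decomposition. {\em Electron. J. Stat.}, {\bf 4}, 1113--1150.

\item Wang, J., Kwon, S. and Shim, B. (2012). Generalized orthogonal matching pursuit. {\em IEEE Trans. Signal Process.}, {\bf 60}, 6202--6216.

\item Yu, G. and Bien, J. (2017). Learning local dependence in ordered data. {\em J. Mach. Learn. Res.}, {\bf 18}(42), 1--60.

\end{description}

\section*{Supplement: Proof of Theorems \ref{thm:minimax} and \ref{thm:poly}(ii)}

\noindent{\bf Proof of Theorem \ref{thm:minimax}.}

\step{1}{The upper bound.}
By Lemma~\ref{lem:plug} we may assume $n\ge Ch(2k)$, and we work on the event (\ref{eq:rip}) with $s=2k$. Let $U=S\cup V$ with $|V|\le k$. The rows of $\hat\bPhi^U-\bPhi$ are $H_i\beps_i$, where $H_i=(\Y_{U_i}^T\Y_{U_i})^{-1}\Y_{U_i}^T$ and $\|H_i\|^2\le2\kappa/n$. There are at most $e^{h(k)}$ sets $V$, and $h(k)\ge\max(k,\log p)$. Lemma~\ref{lem:noise} with $t=6h(k)$ shows that, with probability at least $1-p^{-4}$,
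$$\max_{|V|\le k}\|\hat\bPhi^{S\cup V}-\bPhi\|\le x:=C(h(k)/n)^{1/2}.$$
The criterion in (\ref{eq:search}) is then at most $2x$ at $U=S$, and so also at $U=\hat S$. Hence
$$\|\hat\bPhi^{\hat S}-\bPhi\|\le\|\hat\bPhi^{\hat S}-\hat\bPhi^{\hat S\cup S}\|+\|\hat\bPhi^{\hat S\cup S}-\bPhi\|\le3x,$$
and Lemma~\ref{lem:plug} applies.

\step{2}{The lower bound on $\cB(k)$.}
The classes increase with $k$, so in this step and the next we may assume $k\le p/10$ at the cost of a constant. There is a set of $\exp\{ch(k)\}$ or more vectors in $\{0,1\}^{p-1}$ with $k$ ones each and pairwise Hamming distances at least $k/2$ (Massart, 2007, Lemma 4.10). For such a vector $z$, take $\D=I$ and let the only non-zero row of $\bPhi$ be the last, equal to $\delta z$. Here $k\delta^2=c'\min\{1,h(k)/n\}$ with $c'$ small. These models lie in $\cB(k)$. Their precision matrices have last row $(-\delta z^T,1)$, so they are at least $\delta(k/2)^{1/2}$ apart. The Kullback--Leibler divergences between their samples are at most $nk\delta^2\le c'h(k)$. Fano's inequality gives the claim.

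\step{3}{The lower bound on $\cB(k,4)$.}
Fix $S\subset\Lambda$ with $|S|=k$, and let $\delta=c'\{\max(n,h(k))\}^{-1/2}$. By (\ref{eq:bvh}), we can give the entries $A_{i,i-s}$ with $i\in\cI\setminus\{3q\}$ and $s\in S$ fixed values $\pm\delta$, so that the resulting matrix has norm at most $1/4$. Let the $k$ entries of row $3q$ at these lags range over the cube $[-\delta,\delta]^k$. Then $\|A\|\le1/2$, and $\bOmega_A\in\cB(k,4)$ because $q-1\ge p/4$. By comparing volumes, the cube contains $16^k$ points at mutual distances at least $\delta k^{1/2}/40$. The corresponding precision matrices are at least as far apart, and the divergences are at most $2nk\delta^2\le k\log2$. Fano's inequality again gives the claim. $\square$

\proofof{Theorem \ref{thm:poly}(ii)}
We give one estimator for each term of the minimum.

\step{1}{The rate $(p/n)^{1/2}$.}
We may assume $n\ge Cp$. Let $U$ contain all lags. Then (\ref{eq:rip}) with $s=p$ and Lemma~\ref{lem:noise} give $\|\hat\bPhi^U-\bPhi\|\le C(p/n)^{1/2}$, and Lemma~\ref{lem:plug} applies.

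\step{2}{The rate $k(\log p/n)^{1/2}$.}
We threshold the Dantzig selector (Cand\`es and Tao, 2007) after debiasing it as in Javanmard and Montanari (2014). Let $\lambda=C(\log p/n)^{1/2}$. We may assume $8\kappa k\lambda\le1$. Fix $i$, let $X=(Y_1,\dots,Y_{i-1})$ and $\hat\Gamma=X^TX/n$, and let $\Gamma=E\hat\Gamma$. Regard $\bphi_i$ as a vector of length $i-1$. By Bernstein's inequality, with probability at least $1-p^{-4}$ the following hold for all $i$:
$$\|\hat\Gamma-\Gamma\|_\infty\le\lambda,\qquad\|X^T\beps_i/n\|_\infty\le\lambda,\qquad\|\Gamma^{-1}\hat\Gamma-I\|_\infty\le\lambda,\qquad\max_l(\Gamma^{-1}\hat\Gamma\Gamma^{-1})_{ll}\le2\kappa .$$

Let $\check\bphi$ minimize $\|\bphi\|_1$ subject to $\|X^T(Y_i-X\bphi)/n\|_\infty\le\lambda$, and put $\Delta=\check\bphi-\bphi_i$. The true vector is feasible and has at most $k$ non-zero entries, so $\|\Delta\|_1\le2k^{1/2}\|\Delta\|$. Hence
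$$2\lambda\|\Delta\|_1\ge\Delta^T\hat\Gamma\Delta\ge\{(4\kappa k)^{-1}-\lambda\}\|\Delta\|_1^2\ge\|\Delta\|_1^2/(8\kappa k),$$
which gives $\|\Delta\|_1\le2$.

Let $\Theta$ minimize $\max_l(\Theta\hat\Gamma\Theta^T)_{ll}$ subject to $\|\Theta\hat\Gamma-I\|_\infty\le\lambda$. This is a convex program that depends on $X$ alone, and its value is at most $2\kappa$. The vector $\bar\bphi=\check\bphi+\Theta X^T(Y_i-X\check\bphi)/n$ satisfies
$$\bar\bphi-\bphi_i=\Theta X^T\beps_i/n+(I-\Theta\hat\Gamma)\Delta .$$
Given $X$, the entries of the first term are sub-Gaussian with variance parameter at most $C/n$. The entries of the second are at most $2\lambda$. So $\|\bar\bphi-\bphi_i\|_\infty\le C'\lambda$ for all $i$, outside a further event of probability $p^{-4}$. Set to zero the entries of $\bar\bphi$ of modulus at most $C'\lambda$. The resulting error matrix is carried by $S$ and has entries of modulus at most $2C'\lambda$. Its norm is at most $2C'k\lambda$ by (\ref{eq:rows}), and Lemma~\ref{lem:plug} completes the proof. $\square$

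\end{document}
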